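# A Short Pathwise Proof of Consistency for the Hierarchical Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Mes, Powell and Frazier (2011) proved that their hierarchical knowledge-gradient policy measures every alternative infinitely often, and so eventually identifies a best one, whenever the samples from each alternative are iid with finite variance and the bias estimates have a positive floor. We give a shorter proof under the same hypotheses. The main obstacle is to bound the aggregate estimates, whose weights depend on the estimates themselves. We bound the estimates and their weights together, by one induction along a fixed sample path. The strong law of large numbers is the only probabilistic limit theorem used, and the argument needs no martingales or conditional expectations. It also covers stationary ergodic samples and arbitrary dependence between alternatives.

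**Keywords:** ranking and selection, knowledge gradient, hierarchical aggregation, consistency, sample-path analysis

## 1. Introduction

Suppose that we must find the largest of finitely many unknown means $\theta_x$, $x\in\mathcal X$, from noisy measurements taken one at a time. The hierarchical knowledge-gradient (HKG) policy of Mes, Powell and Frazier (2011), hereafter MPF, groups the alternatives into cells at several levels of aggregation. It keeps an estimate for each cell, combines these into an estimate of each $\theta_x$, and takes the measurement with the largest predicted one-step gain. The main theoretical result of MPF is that HKG is consistent (their Theorem 1 and Corollaries 2 and 3).

The proof must rule out cell estimates that drift to infinity, since these could make an unmeasured alternative look worthless forever. The law of large numbers does not apply to them directly. Each is a weighted average in which the weight of a new observation is computed from the current estimates.

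This paper makes two simplifications. First, we use that feedback to drive an induction. Bounded estimates produce comparable weights. Comparable weights produce bounded estimates, because large observations contribute little on average. With finite variance, the constants in these two implications can be made to match. This replaces Lemmas 5–7 of MPF, which consist of a square-summability estimate, a supermartingale argument, and a decomposition of each cell estimate by alternative. Second, we bound the knowledge gradient directly from its definition, using convexity and symmetry. This replaces their Lemma 9 and their use of the explicit formula for the knowledge gradient.

Section 2 discusses earlier work and identifies the steps that we borrow. Sections 3 and 4 define the estimates and the policy. Section 5 proves consistency, and Section 6 records extensions. The one lemma is proved in Appendix A.

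## 2. Literature

The knowledge-gradient policy goes back to Gupta and Miescke (1996). Frazier et al. (2008, 2009) prove its consistency for independent and correlated normal beliefs. General consistency criteria are given by Frazier and Powell (2011) for Bayesian sampling policies and by Bect et al. (2019) for Gaussian process designs. These results concern exact posteriors in a correctly specified model. HKG plugs estimated variances and biases into approximate updates, and its consistency theorem allows the sampling model to be wrong.

Other work treats approximate beliefs. Barut and Powell (2014) prove asymptotic optimality for a relative of HKG that combines kernel estimators, and Chen and Ryzhov (2020) analyze approximate Bayesian updates through stochastic approximation. For HKG itself, the only earlier proof that we know is that of MPF.

Bounding the noise by a single random constant and then reasoning deterministically is a familiar approach. Li and Gao (2022), using a lemma of Qin et al. (2017), take it for the knowledge gradient with independent normal rewards, where the estimates are ordinary sample means. Jamison et al. (1965) give classical laws of large numbers for averages with deterministic weights. Our condition (12) is a sample-path relative of the Cesàro uniform integrability of Chandra (1989), and the symmetrization in Section 5 is a standard device.

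From MPF we keep the plan of comparing the knowledge gradients of frequently and rarely measured alternatives, and the way the corollaries are deduced. We also reprove the observations behind their Lemma 8: bounded estimates force the step sizes to vanish, while the bias floor preserves some weight on the lowest level. The new ingredient is the joint induction in Appendix A. No result of MPF is assumed.

## 3. Model

This section and the next restate the definitions of MPF. We write $p_x^{g,n}$ for their measurement precision $\beta_x^{g,n,\varepsilon}$.

### 3.1 Model Specification

Each alternative $x$ in the finite set $\mathcal X$ has a sequence of samples $Y_{x,1},Y_{x,2},\dots$ with mean $\theta_x$, and its $k$th measurement returns $Y_{x,k}$. At time $n=0,1,\dots$ the policy measures $x^n$ and observes $\hat y^{n+1}$. Let $m_x^n$ count the measurements of $x$ before time $n$. The policy is given nominal variances $\lambda_x>0$, which need not be the true ones. Put $\lambda_-=\min_x\lambda_x$ and $\lambda_+=\max_x\lambda_x$.

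Each level $g\in\{0,\dots,G\}$ partitions $\mathcal X$ into *cells*. The level-$g$ cell containing $x$ is $\mathcal X^g(x)$, and $\mathcal X^0(x)=\{x\}$. Let $\mathcal G(x,x')$ be the set of levels at which $x$ and $x'$ share a cell. A cell is *visited* once one of its members has been measured.

### 3.2 Bayesian Inference

The cell $\mathcal X^g(x)$ carries an estimate $\mu_x^{g,n}$ and a precision $\beta_x^{g,n}$, both initially zero. Its measurement precision $p_x^{g,n}$ is defined by

$$
\frac1{p_x^{g,n}}=\frac1{|\mathcal X^g(x)|}\sum_{x'\in\mathcal X^g(x)}\Big[\lambda_{x'}+\big(\mu_{x'}^{0,n}-\mu_x^{g,n}\big)^2\Big].\tag{1}
$$

If $x^n\in\mathcal X^g(x)$, then

$$
\beta_x^{g,n+1}=\beta_x^{g,n}+p_x^{g,n},\qquad
\mu_x^{g,n+1}=\frac{\beta_x^{g,n}\mu_x^{g,n}+p_x^{g,n}\hat y^{n+1}}{\beta_x^{g,n+1}},\tag{2}
$$

and otherwise both are unchanged. Thus, for a visited cell, $\mu_x^{g,n}$ is a weighted average of the cell's observations. Each observation has the weight $p$ in force when it was taken, and $\beta_x^{g,n}$ is the total weight. At level zero, $p_x^{0,n}=1/\lambda_x$ and $\beta_x^{0,n}=m_x^n/\lambda_x$, and the average is the sample mean.

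Fix a bias floor $\underline\delta$, and let $\tilde g$ be the lowest level at which the cell of $x$ is visited at time $n$. The bias estimate $\delta_x^{g,n}$ is zero if $g=0$ or $g<\tilde g$, and is $\max(|\mu_x^{\tilde g,n}-\mu_x^{g,n}|,\underline\delta)$ otherwise. We use only that

$$
\delta_x^{0,n}=0,\qquad \delta_x^{g,n}\ge\underline\delta\quad\text{if } g\ge1\text{ and }\mathcal X^g(x)\text{ is visited}.\tag{3}
$$

The overall estimate $\mu_x^n$ of $\theta_x$ and its variance are given by

$$
\psi_x^{g,n}=\Big(\frac1{\beta_x^{g,n}}+(\delta_x^{g,n})^2\Big)^{-1},\qquad
\mu_x^n=\frac{\sum_g\psi_x^{g,n}\mu_x^{g,n}}{\sum_g\psi_x^{g,n}},\qquad
(\sigma_x^n)^2=\frac1{\sum_g\psi_x^{g,n}},\tag{4}
$$

with the conventions $1/0=\infty$ and $1/\infty=0$.

## 4. Measurement Decision

Define the step size and the predictive standard deviation by

$$
\alpha_x^{g,n}=\frac{p_x^{g,n}}{\beta_x^{g,n}+p_x^{g,n}}\in(0,1],\qquad
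s_x^n=\sqrt{(\sigma_x^n)^2+\lambda_x}.\tag{5}
$$

Note that $\alpha_x^{g,n}$ depends on $x$ only through its level-$g$ cell. For a contemplated measurement of $x$, the predictive weights of $x'$ sum to one over $g$ and satisfy

$$
\bar w_{x'}^{g,n}(x)\ \propto\ \Big(\frac1{\beta_{x'}^{g,n}+\mathbf 1_{\{g\in\mathcal G(x,x')\}}\,p_{x'}^{g,n}}+(\delta_{x'}^{g,n})^2\Big)^{-1}.\tag{6}
$$

HKG models the next estimate of $\theta_{x'}$ as $a_{x'}^n(x)+b_{x'}^n(x)Z$, where $Z$ is standard normal and

$$
a_{x'}^n(x)=\sum_{g\notin\mathcal G(x,x')}\bar w_{x'}^{g,n}(x)\,\mu_{x'}^{g,n}
+\sum_{g\in\mathcal G(x,x')}\bar w_{x'}^{g,n}(x)\big[(1-\alpha_x^{g,n})\mu_x^{g,n}+\alpha_x^{g,n}\mu_x^n\big],\tag{7}
$$

$$
b_{x'}^n(x)=s_x^n\sum_{g\in\mathcal G(x,x')}\bar w_{x'}^{g,n}(x)\,\alpha_x^{g,n}.\tag{8}
$$

These are Equations (19) and (20) of MPF with the terms regrouped. The policy chooses $x^n$, with any rule for ties, to maximize the knowledge gradient

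$$
\upsilon_x^n=\mathbb E_Z\Big[\max_{x'}\big(a_{x'}^n(x)+b_{x'}^n(x)Z\big)\Big]-\max_{x'}a_{x'}^n(x).\tag{9}
$$

The expectation is over the auxiliary variable $Z$ alone.

If no cell containing $x$ is visited, then $s_x^n=\infty$ and these formulas do not apply. As in the illustration in Section 4.4 of MPF, such alternatives take priority. This start-up phase lasts at most $|\mathcal X|$ measurements, and the proof uses only that it ends.

## 5. Convergence Results

We prove the three results of MPF in their original order and with their original numbers. Throughout this section we make their assumption:

**(A)** *For each $x$, the samples $Y_{x,1},Y_{x,2},\dots$ are iid with finite variance, and $\underline\delta>0$.*

Lemma 4 in Appendix A provides, almost surely, a finite $L>0$ such that

$$
|\mu_x^{g,n}|\le R:=\sqrt{2L}\qquad\text{and}\qquad \frac1{9L}\le p_x^{g,n}\le\frac1{\lambda_-}\qquad\text{for all }x,g,n.\tag{10}
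$$

**Theorem 1** *Under (A) and the HKG policy, almost surely $m_x^n\to\infty$ for every $x\in\mathcal X$.*

**Proof** Fix a sample path on which (10) holds, and consider times after the start-up phase. By (4) and (7), each $a_{x'}^n(x)$ is a convex combination of cell estimates, so $|a_{x'}^n(x)|\le R$.

We first show that the largest knowledge gradient tends to zero. The count $m_{x^n}^n$ of the chosen alternative tends to infinity, since it takes each value at most $|\mathcal X|$ times. Every cell containing $x^n$ holds at least that many observations, so (5) and (10) give

$$
\eta_n:=\max_g\alpha_{x^n}^{g,n}\le\frac{9L}{\lambda_-\,m_{x^n}^n}\longrightarrow0.
$$

Members of a cell share its step size, so (8) gives

$$
0\le b_{x'}^n(x)\le s_x^n\,\eta_n\qquad\text{if }x=x^n\text{ or }x'=x^n.\tag{11}
$$

When $m_{x^n}^n\ge1$, the level-zero term in (4) gives $(\sigma_{x^n}^n)^2\le\lambda_+$. Hence, for large $n$,

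$$
\max_x\upsilon_x^n=\upsilon_{x^n}^n\le s_{x^n}^n\,\eta_n\,\mathbb E|Z|\le\sqrt{2\lambda_+}\;\eta_n\longrightarrow0.
$$

Now suppose that some $x$ is measured only $m<\infty$ times in total, and take $n$ so large that $m_x^n=m$. Consider the right side of (6) with $x'=x$. At level zero it equals $(m+1)/\lambda_x$. At any other level it is at most $K:=\max(\underline\delta^{-2},1/\lambda_-)$, by (3) if the cell is visited, and by $\beta_x^{g,n}=0$ and (10) if it is not. Keeping only level zero in (8), where $\alpha_x^{0,n}=1/(m+1)$, we obtain

$$
b_x^n(x)\ge c\,s_x^n,\qquad c:=\frac1{m+1+GK\lambda_x}.
$$

Together with (11) and $s_x^n\ge\sqrt{\lambda_x}$, this shows that for large $n$

$$
b_x^n(x)-b_{x^n}^n(x)\ge s_x^n(c-\eta_n)\ge\Delta:=\tfrac12c\sqrt{\lambda_x}>0.
$$

Let $h(z)=\max_{x'}\big(a_{x'}^n(x)+b_{x'}^n(x)z\big)$. By convexity, $h(z)+h(-z)-2h(0)$ is nonnegative. For $z\ge0$ it is also at least $\Delta z-4R$, as we see by taking $x'=x$ in $h(z)$ and $x'=x^n$ in $h(-z)$. Since $Z$ is symmetric and has unbounded support,

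$$
\upsilon_x^n=\tfrac12\,\mathbb E_Z\big[h(Z)+h(-Z)-2h(0)\big]\ge\tfrac12\,\mathbb E_Z(\Delta Z-4R)^+>0.
$$

This lower bound does not depend on $n$, which contradicts $\max_x\upsilon_x^n\to0$. ■

**Corollary 2** *Under (A) and the HKG policy, almost surely $\mu_x^n\to\theta_x$ for every $x\in\mathcal X$.*

**Proof** By Theorem 1 and the strong law, the sample mean $\mu_x^{0,n}$ tends to $\theta_x$ almost surely. In (4) we have $\psi_x^{0,n}=m_x^n/\lambda_x$, while $\psi_x^{g,n}\le\underline\delta^{-2}$ for $g\ge1$. Therefore (10) gives

$$
|\mu_x^n-\mu_x^{0,n}|\le 2R\,\frac{G\underline\delta^{-2}}{m_x^n/\lambda_x}\longrightarrow0.\qquad■
$$

**Corollary 3** *Let $\hat x^n$ be any maximizer of $\mu_x^n$. Under (A) and the HKG policy, there is an almost surely finite $N'$ such that $\hat x^n$ maximizes $\theta_x$ for all $n>N'$.*

**Proof** There are finitely many pairs with $\theta_x>\theta_{x'}$. By Corollary 2, almost surely there is a time $N'$ after which $\mu_x^n>\mu_{x'}^n$ for all of them. After that time, no suboptimal alternative maximizes the estimate. ■

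## 6. Conclusions

The proof uses the distribution of the samples only through the strong law. That law is applied separately for each alternative, to $Y_{x,k}$ and to $(Y_{x,k}^2-L_0)^+$ for one constant $L_0$. The sequences of different alternatives may therefore be dependent in any way, as they are under common random numbers. Each sequence may also be stationary and ergodic with finite variance, rather than iid. In that case Birkhoff's ergodic theorem gives the almost sure convergence of both averages to their expectations.

We have used the noninformative prior with which MPF derive the policy. The proper prior allowed in their Equations (4) and (5) adds to our (4) one term with fixed mean $\mu_x^0$ and fixed weight $\beta_x^0$. The proofs cover this case once $R$ is enlarged to exceed every $|\mu_x^0|$, and $G\underline\delta^{-2}$ is replaced by $\beta_x^0+G\underline\delta^{-2}$ in Corollary 2.

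## Appendix A.

**Lemma 4** *Suppose that the samples of each alternative are iid with finite variance. Almost surely there is a finite $L>0$ such that (10) holds for every sequence of measurement decisions.*

**Proof** By dominated convergence, there is a constant $L_0\ge\lambda_+$ with $\mathbb E(Y_{x,1}^2-L_0)^+<\lambda_-/9$ for every $x$. By the strong law, almost surely there is a $k_0$ such that

$$
\sum_{j=1}^k\big(Y_{x,j}^2-L\big)^+\le\frac{k\lambda_-}9\tag{12}
$$

holds with $L=L_0$ for all $x$ and all $k>k_0$. Increase $L$ so that it also exceeds the finitely many $Y_{x,j}^2$ with $j\le k_0$. Then (12) holds for all $x$ and all $k$.

We prove (10) by induction on $n$, assuming that it holds at all earlier times. An unvisited cell has estimate zero, and at $n=0$ every cell is unvisited. Consider a cell $\mathcal X^g(x)$ that holds $k\ge1$ observations $y_1,\dots,y_k$ at time $n$. These consist of an initial segment of each member's sample sequence, so summing (12) over the members gives $\sum_j(y_j^2-L)^+\le k\lambda_-/9$. Their weights $p_1,\dots,p_k$ were computed at earlier times, and so lie in $[1/(9L),\,1/\lambda_-]$. By Jensen's inequality,

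$$
(\mu_x^{g,n})^2\le\frac{\sum_jp_jy_j^2}{\sum_jp_j}
\le L+\frac{\sum_jp_j(y_j^2-L)^+}{\sum_jp_j}
\le L+\frac{k/9}{k/(9L)}=2L.
$$

This bounds every cell estimate at time $n$, including those at level zero. Each squared difference in (1) is therefore at most $8L$, and

$$
\lambda_-\le 1/p_x^{g,n}\le\lambda_++8L\le9L
$$

for all $x$ and $g$. This completes the induction. ■
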